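# Sharp Memory Bounds for the Kronecker Delta Rule on Dependent Token Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartl et al. (2026) proved that, for i.i.d. tokens and normalized step sizes at most one, the Kronecker Delta Rule reaches a steady state and its expected squared memory norm never exceeds $4\,\mathbb E[c^2]/\lambda_{\min}$. We remove independence and stationarity and determine the optimal constant for every step size in $(0,2)$. We assume only that each feature, conditioned on the context $\tau$ steps earlier, has second moment at least $\lambda I$. The expected squared norm is then at most $(1+3\lambda)K\sup_t\mathbb E[c_t^2]/\lambda$ at all times. The constant $K$ is explicit and dimension-free, and it is attained as $\lambda\to0$. It equals $1$ in the original setting and grows like $\tau^2$. We also find the exact worst-case constant in the rate at which the initial memory is forgotten. Up to an absolute factor, the bounds extend to the fully gated KronLSTM update, with sub-Gaussian tails for bounded targets.

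## 1 Introduction

**Delta-rule memories** store a context in a matrix of fixed size, and long contexts require this matrix to stay bounded. Hartl et al. (2026) introduced the Kronecker Delta Rule and the KronLSTM layer built on it. Their Theorem 1 gives geometric convergence to a steady state. Their Theorem 2 gives $\mathbb E\|S_t\|_F^2\le4\,\mathbb E[c^2]/\lambda_{\min}(\bar A)$, where $c$ is the target and $\bar A$ is the second moment of the features. Both assume i.i.d. tokens, a fixed step size and no forget gate.

**Dependence changes the answer.** KronLSTM passes keys and values through a short convolution, so they are dependent even when the tokens are not. In Section 3.2, inputs computed from a window of four i.i.d. tokens already exceed the bound above.

**Existing theory for dependent data** treats the rule under the name least mean squares (LMS). It provides stability under conditional excitation (Guo, 1994), and worst-case decay rates up to unspecified factors for deterministic flows (Chitour et al., 2020). To our knowledge, the exact worst-case constants were not known for dependent random streams. Appendix A2 gives details.

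This paper contributes the following.

- **(i) The optimal norm constant** for every dependence length and every step size in $(0,2)$. For i.i.d. tokens, the factor $4$ becomes $1$.
- **(ii) The optimal forgetting constant** for the same streams, and a unique steady state for stationary ones.
- **(iii) Bounds for the gated update**, including tail bounds, with forget gates allowed to equal one.
- **(iv) Matching worst-case streams** with unit keys and values, in every memory shape with key dimension at least two.

## 2 The Kronecker Delta Rule on Dependent Streams

Subsection 2.1 treats the plain rule. Subsection 2.2 adds the gates.

### 2.1 The plain rule

**Update.** Let $S_t\in\mathbb R^{d_v\times d_k}$ be the memory, $s_t=\operatorname{vec}(S_t)$ and $n=d_kd_v\ge2$. For a key $k_t$, a value $v_t$ and a target $c_t$, put $a_t=k_t\otimes v_t$. The rule is

$$s_t=s_{t-1}+\beta\,(c_t-a_t^\top s_{t-1})\,a_t,\qquad \|a_t\|\le1,\quad 0<\beta<2. \tag{1}$$

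Any bounded features can be brought to this form by dividing features and targets by the same number. Our $\beta$ is then the normalized step size $\kappa$ of Hartl et al., and $\mathbb E[c^2]/\lambda_{\min}(\bar A)$ is unchanged.

**Stream model.** The stream $(a_t,c_t)$ is adapted to a filtration $(\mathcal F_t)$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Initial memories are $\mathcal F_0$-measurable and square integrable. We assume $\mathbb E[c_t^2]\le\gamma^2$ for some $\gamma>0$ and all $t$. We also assume that, for an integer $\tau\ge1$ and some $\lambda>0$,

$$\mathbb E_{t-\tau}\big[a_ta_t^\top\big]\succeq\lambda I\quad\text{almost surely, for all }t\ge\tau. \tag{2}$$

Taking traces gives $\lambda\le1/n$. The targets may depend on the past in any way. Condition (2) covers:

- i.i.d. tokens, with $\tau=1$ and $\lambda=\lambda_{\min}(\bar A)$, where $\bar A=\mathbb E[aa^\top]$;
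- any fixed function of the last $\tau$ i.i.d. tokens, again with $\lambda=\lambda_{\min}(\bar A)$;
- functions of a Markov chain with $P^\tau(x,\cdot)\ge\delta\pi$, from any initial state, with $\lambda=\delta\lambda_{\min}(\mathbb E_\pi[aa^\top])$.

**Two constants.** Let $\eta=\beta/(2-\beta)$. Let $W\in\mathbb R^{\tau\times\tau}$ have entries $1$ on the diagonal, $2$ below it and $0$ above it. Define

$$K=\max_{\substack{z,g\in\mathbb R^\tau,\ (z,g)\ne0\\ z^\top g\ge0}}\frac{\|z-\eta Wg\|^2}{\|z+g\|^2},\qquad H=\frac{\|I+\eta W\|^2}{4\eta}, \tag{3}$$

where the matrix norm is the spectral norm.

**Properties of the constants** (see Appendix Proposition A1).

*(i) No delay.* For $\tau=1$, we have $K=\max\{1,\eta^2\}$ and $H=1/(\beta(2-\beta))$.

*(ii) Size.* For every $\tau$,

$$\max\Big\{1,\ \eta^2\cot^2\frac{\pi}{4\tau}\Big\}\le K\le1+\eta^2\cot^2\frac{\pi}{4\tau}.$$

As $\tau\to\infty$ at fixed $\beta$, we have $K\sim(4\eta\tau/\pi)^2$ and $H\sim4\eta\tau^2/\pi^2$.

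*(iii) Scalar formulas.* For $\tau\ge2$ and $0<\theta<\pi/\tau$, put $u=\cot(\theta/2)$ and $p=u\cot(\tau\theta)$. Then

$$K=\min_{\theta:\ \eta|p|<1}\frac{1+\eta^2u^2}{1-\eta^2p^2},\qquad H=\frac{1+\eta^2u^2}{4\eta}\ \text{ at the }\theta\text{ with }\eta p=1.$$

**Forgetting, steady state and memory norm.**

**Theorem 1 (Forgetting rate and steady state).** *Under (2), any two memories driven by the same stream satisfy*

$$\mathbb E\|S_t-S_t'\|_F^2\le(1+\lambda)\Big(1-\frac{\lambda}{(1+2\lambda)H}\Big)^t\,\mathbb E\|S_0-S_0'\|_F^2. \tag{4}$$

*For $\tau=1$, the factors $1+\lambda$ and $1+2\lambda$ can be dropped. If the stream is stationary, indexed by $\mathbb Z$, and satisfies (2) for all $t$, then (1) has a unique adapted solution on $\mathbb Z$ that is bounded in $L^2$. This solution is stationary, and every trajectory approaches it at the rate (4).*

**Theorem 2 (Memory norm).** *Under (2), the memory started at $S_0=0$ satisfies, for every $t$,*

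$$\boxed{\ \mathbb E\|S_t\|_F^2\le(1+3\lambda)\,K\,\frac{\gamma^2}{\lambda}\ } \tag{5}$$

*For $\tau=1$, the factor $1+3\lambda$ can be dropped. For i.i.d. streams,*

$$\mathbb E\|S_t\|_F^2\le\max\{1,\eta\}\,\frac{\mathbb E[c^2]}{\lambda_{\min}(\bar A)}, \tag{6}$$

*and the constant in (6) is optimal for every $\beta\in(0,2)$.*

Both theorems are proved in Appendix A3, and Section 3.1 shows that $K$ and $H$ are optimal.

For $\tau=1$, Theorem 1 gives the contraction factor $1-\beta(2-\beta)\lambda$ of Hartl et al. without assuming independence. Inequality (6) improves their uniform bound by a factor of four at every step size, including the version for $\kappa>1$ in their appendix. For their $128\times128$ memories, the factor $1+3\lambda$ in (5) is below $1.0002$.

### 2.2 The KronLSTM update

**Gates.** KronLSTM has unit keys and values, a diagonal forget gate $F_t$ with entries in $[0,1]$, an erase gate $\beta_t\in(0,\beta]$ and a write gate $w_t$:

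$$S_t=S_{t-1}F_t-\beta_t\,(v_t^\top S_{t-1}F_tk_t)\,v_tk_t^\top+w_t\,v_tk_t^\top.$$

We let all gates be arbitrary adapted processes. Put $a_t=\sqrt{\beta_t/\beta}\;k_t\otimes v_t$, $c_t=w_t/\sqrt{\beta\beta_t}$ and $D_t=F_t\otimes I$. The update becomes

$$s_t=D_ts_{t-1}+\beta\,(c_t-a_t^\top D_ts_{t-1})\,a_t. \tag{7}$$

For $F_t=I$ this is (1), so Theorems 1 and 2 already cover input-dependent erase and write gates.

**Forget gate.** For general $F_t$ we use excitation averaged over a window, which also admits deterministic streams:

$$\frac1\tau\sum_{j=1}^{\tau}\mathbb E_t\big[a_{t+j}a_{t+j}^\top\big]\succeq\lambda I\quad\text{almost surely, for all }t\ge0. \tag{8}$$

**Theorem 3 (Gated memory).** *Assume (8) and $\mathbb E[c_t^2]\le\gamma^2$. Put $B=16\eta H\gamma^2/\lambda$, so that $B\le16K\gamma^2/\lambda$. Then (7) has the following properties.*

1. *If $S_0=0$, then $\mathbb E\|S_t\|_F^2\le B$ for all $t$.*
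2. *Two trajectories satisfy $\mathbb E\|S_t-S'_t\|_F^2\le\big(1-\frac{\tau\lambda}{4H}\big)^{\lfloor t/\tau\rfloor}\mathbb E\|S_0-S'_0\|_F^2$. If stream and gates are jointly stationary, there is a unique steady state in the sense of Theorem 1.*
3. *If $S_0=0$ and $|c_t|\le\gamma$ almost surely, then $\mathbb E\exp(\|S_t\|_F^2/(2B))\le2$ for all $t$. Hence, with probability at least $1-\delta$,*

$$\max_{1\le t\le T}\|S_t\|_F^2\le2B\log(2T/\delta).$$

The proof is in Appendix A4.

## 3 Worst-Case Streams

### 3.1 Optimality of the constants

**Theorem 4 (Matching lower bounds).** *Fix $\beta\in(0,2)$, $\tau\ge1$, $d_k\ge2$ and $d_v\ge1$. Let $0<K'<K$ and $0<H'<H$. For every sufficiently small $\lambda$, each of the following holds for some stream with unit keys and values that satisfies (2).*

1. *From $S_0=0$, some $T$ has $\mathbb E\|S_T\|_F^2\ge K'\sup_t\mathbb E[c_t^2]/\lambda>0$.*
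2. *Two trajectories with $\|S_0-S_0'\|_F=1$ have $\mathbb E\|S_t-S_t'\|_F^2\ge e^{-\lambda t/H'}$ for all $t$.*

The proof is in Appendix A5. Together with Theorems 1 and 2, it shows that, as $\lambda\to0$, the worst-case expected squared norm is $(K+o(1))\gamma^2/\lambda$ and the worst-case forgetting rate is $(1+o(1))\lambda/H$.

Condition (2) with lag $\lceil\tau/2\rceil$ and level $2\lambda$ implies (8). By Property (ii), the bound $B$ of Theorem 3 is therefore optimal up to an absolute factor.

### 3.2 A sliding-window stream

Quadratic growth in $\tau$ already occurs for stationary functions of a window of i.i.d. tokens. Take $d_k=2$, $d_v=1$ and $\tau\ge2$, and identify $\mathbb R^2$ with $\mathbb C$. For independent uniform signs $\xi_t$ and small $\epsilon>0$, set

$$\phi_t=\epsilon\sum_{k=1}^{\tau-1}\sin\Big(\frac{k\pi}{\tau}\Big)\xi_{t-k+1},\qquad a_t=\mathrm i\,e^{\mathrm i(\phi_t+\phi_{t-1})/2},\qquad c_t=\frac1\eta\sin\frac{\phi_t-\phi_{t-1}}2.$$

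The pair $(a_t,c_t)$ depends only on the last $\tau$ signs. Since $\beta(1+1/\eta)=2$, substitution shows that $s_t^*=e^{\mathrm i\phi_t}$ solves (1). By (4), the memory started at zero approaches $s_t^*$, so $\mathbb E\|s_t\|^2\to1$.

**The norm is large.** As $\epsilon\to0$,

$$\lambda_{\min}(\bar A)=\mathbb E\sin^2\frac{\phi_t+\phi_{t-1}}2\sim\frac{\epsilon^2\tau}2\cos^2\frac\pi{2\tau},\qquad \mathbb E[c_t^2]\sim\frac{\epsilon^2\tau}{2\eta^2}\sin^2\frac\pi{2\tau}.$$

The ratio of $\|s_t^*\|^2$ to $\mathbb E[c^2]/\lambda_{\min}(\bar A)$ therefore tends to $\eta^2\cot^2(\pi/(2\tau))$. For $\beta=1$ and $\tau=4$, this is $3+2\sqrt2>4$.

**The mean is biased.** Reversing the last $\tau$ signs exchanges $\phi_t$ and $\phi_{t-1}$. This fixes $a_t$ and negates $c_t$, so $\mathbb E[c_ta_t]=0$ and the least-squares memory is zero. Yet $\|\mathbb E s_t^*\|\to1$ as $\epsilon\to0$. The unbiasedness that Hartl et al. prove for i.i.d. tokens thus cannot be added to Theorem 1.

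## 4 Conclusion

Under conditional excitation, the worst-case size and forgetting time of a Kronecker Delta memory are determined by one $\tau\times\tau$ triangular matrix. The upper bounds hold at every time and every $\lambda$, and the constants are exact as $\lambda\to0$. The upper bounds use no Kronecker structure, so they hold for any LMS recursion with bounded features, including each row of a DeltaNet memory. With a forget gate we obtain the optimal order, and the exact constant remains open.

**AI use statement.** The results and text were produced by an AI model, Claude. No experiments were run, and the proofs have not been independently refereed.

# Appendices

## A1 Notation Table

| Definition | Symbol |
|---|---|
| transformed step size | $\eta=\beta/(2-\beta)$, so $\beta(1+\eta)=2\eta$ |
| expected squared norm | $N_t=\mathbb E\lVert s_t\rVert^2$ |
| read-out | $y_t=a_t^\top s_{t-1}$ |
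| scaled residual | $g_t=(c_t-y_t)/(1+\eta)$ |
| remainder of the target | $z_t=c_t-g_t$ |
| memory with the current association erased | $\psi_t=s_{t-1}-y_ta_t$ |
| martingale projection | $\mathcal P_j=\mathbb E_j-\mathbb E_{j-1}$ |

## A2 Related Work

**Adaptive filtering.** Conditional excitation is due to Guo, who proved exponential stability of LMS without independence or stationarity (Guo, 1994). Jin et al. (2026) extend that theory to momentum. Conditions (2) and (8) are of this type. The energy inequality (A2) below is classical and underlies the $H^\infty$ analysis of Hassibi et al. (1996). The case $\tau=1$ of our bounds follows quickly from it, so the substance of Theorems 1 and 2 lies in $\tau\ge2$.

**Worst-case rates.** The closest worst-case result is that of Chitour et al. (2020). They consider $\dot x=-S(t)x$ with $aI\preceq\int_t^{t+T}S\preceq bI$ and show that, in fixed dimension, the worst decay rate has order $a/((1+b^2)T)$. A quadratic loss in the window length is thus a known phenomenon. Our lower bound shares with theirs the use of planar trajectories in polar coordinates. Triangular matrices also govern cyclic Kaczmarz on a fixed consistent system (Yu and Diakonikolas, 2026). Our contribution is the exact constants for random streams with arbitrary targets.

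**Markovian data.** Huo et al. (2022) prove convergence to a steady state for Markovian linear stochastic approximation with small step sizes. They and Bresler et al. (2020) show that dependence biases the limit. Section 3.2 is an explicit instance of this effect.

**Gated memories.** Zhang et al. (2026) give an $O(\sqrt T)$ state bound for a modified gated delta rule. Their bound that is independent of the length requires decay factors bounded away from one. Theorem 3 uses excitation in place of that requirement. Its window argument is standard in adaptive filtering, and the added ingredient is Lemma A5.

**Tools.** We use martingale projections as in Gordin (1969), the S-lemma, and backward iteration as in Diaconis and Freedman (1999). Lemma A1 is a variant of the inequalities of Fan et al. (1955).

## A3 Forgetting Rate and Memory Norm

### A3.1 Overview

For unit features, $\psi_t$ is orthogonal to $a_t$. Condition (2) then forces a $\lambda$-fraction of its second moment to be unpredictable $\tau$ steps ahead. This part can only come from the last $\tau$ updates. We split it according to the time at which the information arrives. Each piece has the form $z-\eta Wg$, which reduces the problem to (3).

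### A3.2 The constants

We write $\mathbf 1$ for the all-ones vector. Note that $g^\top Wg=(\mathbf 1^\top g)^2$.

**Lemma A1 (Discrete Wirtinger inequality).** *Let $0<\theta<\pi/\tau$, $u=\cot(\theta/2)$ and $p=u\cot(\tau\theta)$. Then every $g\in\mathbb R^\tau$ satisfies*

$$\|Wg\|^2+2p\,(\mathbf 1^\top g)^2\le u^2\|g\|^2,$$

*with equality for some $g\ne0$.*

*Proof.* Let $x_k=g_1+\dots+g_k$, $x_0=0$ and $p_k=u\cot(k\theta)$. Then $(Wg)_k=x_k+x_{k-1}$. We use $u^2-1=2u\cot\theta$ and $u^2+1=2u/\sin\theta$. They give $u^2x_1^2-x_1^2-2p_1x_1^2=0$ and, for $2\le k\le\tau$,

$$u^2(x_k-x_{k-1})^2-(x_k+x_{k-1})^2-2p_kx_k^2+2p_{k-1}x_{k-1}^2=(u^2+1)\frac{\big(x_k\sin((k-1)\theta)-x_{k-1}\sin(k\theta)\big)^2}{\sin(k\theta)\sin((k-1)\theta)}.$$

The right side is nonnegative and vanishes for $x_k=\sin(k\theta)$. Summing over $k$ proves both claims. ∎

Call a pair $(L,M)$ with $M\ge0$ **admissible** if

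$$\|z-\eta Wg\|^2\le L\|z+g\|^2-4\eta M\,z^\top g\qquad\text{for all }z,g\in\mathbb R^\tau. \tag{A1}$$

**Lemma A2 (Admissible pairs).** *Every admissible pair has $L\ge K$ and $M\ge H$. Some pair $(K,M)$ is admissible. For every $M>H$, some pair $(L,M)$ is admissible.*

*Proof.* Restricting (A1) to $z^\top g\ge0$ gives $L\ge K$. Restricting it to $z=-g$ gives $M\ge H$.

The S-lemma (Pólik and Terlaky, 2007) states the following. Let $f,h$ be real quadratic forms, with $h$ positive somewhere and $f\ge0$ wherever $h\ge0$. Then $f\ge Mh$ everywhere for some $M\ge0$. Apply it to $f=K\|z+g\|^2-\|z-\eta Wg\|^2$ and $h=4\eta z^\top g$ to get the second claim.

For the third claim, substitute $z=c-g$:

$$\|z-\eta Wg\|^2+4\eta Mz^\top g=\|c-(I+\eta W)g\|^2+4\eta Mc^\top g-4\eta M\|g\|^2.$$

For $M>H$, the part that is quadratic in $g$ is negative definite. The maximum over $g$ is therefore a quadratic form in $c$, which is at most $L\|c\|^2$ for some $L$. ∎

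**Proposition A1.** *Properties (i)–(iii) of Section 2.1 hold. Moreover, $4\eta H\ge(1+\eta\tau)^2$ and $\tau\le H\le K/\eta$.*

*Proof.* Lemma A1 with $\theta=\pi/(2\tau)$ gives $\|W\|=\cot(\pi/(4\tau))$. Taking $g=0$ or $z=0$ in (3) gives $K\ge\max\{1,\eta^2\|W\|^2\}$. If $z^\top g\ge0$, then Cauchy–Schwarz gives

$$\|z-\eta Wg\|^2\le(1+\eta^2\|W\|^2)(\|z\|^2+\|g\|^2)\le(1+\eta^2\|W\|^2)\|z+g\|^2.$$

Also, $\|I+\eta W\|$ differs from $\eta\|W\|$ by at most one. This proves (ii).

For $\tau=1$ and $zg\ge0$, we have $|z-\eta g|\le\max\{1,\eta\}|z+g|$. Together with $(1+\eta)^2/(4\eta)=1/(\beta(2-\beta))$, this proves (i).

Testing with $\mathbf 1$ gives $\|I+\eta W\|\ge1+\eta\tau$, so $4\eta H\ge(1+\eta\tau)^2\ge4\eta\tau$. Further, $4\eta H\le(1+\eta\|W\|)^2\le4K$.

For (iii), let $\tau\ge2$. Then $p$ is continuous on $(0,\pi/\tau)$ and runs from $+\infty$ to $-\infty$. Given $L>1$ and $M$, choose $\theta$ with $4\eta M=2L(1-\eta p)$. The right side of (A1) minus the left side is

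$$(L-1)\|z\|^2+2\eta\,z^\top(Wg+Lpg)+L\|g\|^2-\eta^2\|Wg\|^2.$$

Its minimum over $z$ equals

$$\frac{L}{L-1}\Big((L-1-L\eta^2p^2)\|g\|^2-\eta^2\big(\|Wg\|^2+2p(\mathbf 1^\top g)^2\big)\Big).$$

By Lemma A1, this is nonnegative for all $g$ exactly when $L(1-\eta^2p^2)\ge1+\eta^2u^2$. That inequality forces $\eta|p|<1$ and hence $M>0$. By Lemma A2 and $K\ge1$, the infimum of the admissible values $L>1$ is $K$. This gives the formula for $K$. The minimum over $\theta$ is attained because the ratio diverges as $\eta|p|\to1$.

Finally,

$$\|g+\eta Wg\|^2=\|g\|^2+\eta^2\big(\|Wg\|^2+2\eta^{-1}(\mathbf 1^\top g)^2\big),$$

and Lemma A1 with $p=1/\eta$ gives the formula for $H$. ∎

### A3.3 Two lemmas on the unpredictable part of the memory

In the notation of Appendix A1, we have $c_t=z_t+g_t$, $y_t=z_t-\eta g_t$ and $s_t=s_{t-1}+2\eta g_ta_t$. All these variables are square integrable, by induction on $t$. Since $\|a_t\|\le1$,

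$$\|s_t\|^2-\|s_{t-1}\|^2\le4\eta g_ty_t+4\eta^2g_t^2=4\eta z_tg_t\le\eta c_t^2. \tag{A2}$$

For $t\ge\tau$, put $U_t=\mathbb E\|\psi_t-\mathbb E_{t-\tau}\psi_t\|^2$.

**Lemma A3 (A large memory is unpredictable).** *Under (2), for $t\ge\tau$,*

$$\lambda N_{t-1}\le U_t+\mathbb E\big[(1-\|a_t\|^2+\lambda)\,y_t^2\big].$$

*Proof.* Put $\nu=1-\|a_t\|^2$, so that $a_t^\top\psi_t=\nu y_t$. For any vector $x$, we have $a_t^\top x=a_t^\top(x-\psi_t)+\nu y_t$. Since $\|a_t\|^2+\nu=1$, Cauchy–Schwarz gives

$$(a_t^\top x)^2\le\|x-\psi_t\|^2+\nu y_t^2.$$

Let $R=\mathbb E\|\mathbb E_{t-\tau}\psi_t\|^2$ and $V=U_t+\mathbb E[\nu y_t^2]$. Recall that $\lambda\le1/2$. Take $x=\mathbb E_{t-\tau}\psi_t/(1-\lambda)$, which is $\mathcal F_{t-\tau}$-measurable. Taking expectations and using (2), we get

$$\frac{\lambda R}{(1-\lambda)^2}\le V+\frac{\lambda^2R}{(1-\lambda)^2}.$$

This rearranges to $\lambda(R+V)\le V$. The claim follows because

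$$R+V=\mathbb E\big[\|\psi_t\|^2+\nu y_t^2\big]=N_{t-1}-\mathbb E[y_t^2].\qquad∎$$

Fix an admissible pair $(L,M)$. For vectors $x,x'$ of any common dimension, put $\Phi(x,x')=L\|x+x'\|^2-4\eta Mx^\top x'$, and let $\Phi_t=\Phi(z_t,g_t)$. Applying (A1) to vectors supported on the last coordinate shows that $\Phi(x,x')\ge\|x-\eta x'\|^2$. In particular, $\Phi$ is positive semidefinite. With (A2), we obtain

$$y_t^2\le\Phi_t,\qquad\mathbb E\Phi_t\le L\gamma^2-M(N_t-N_{t-1}). \tag{A3}$$

**Lemma A4 (Reduction to $\tau$ dimensions).** *For $0<q\le1$ and $T\ge1$,*

$$\sum_{t=\tau}^Tq^{T-t}U_t\le q^{1-\tau}\sum_{t=1}^Tq^{T-t}\,\mathbb E\big[\|a_t\|^2\Phi_t\big].$$

*Proof.* Fix $1\le j\le T$ and let $J_j=\{j,\dots,\min(j+\tau-1,T)\}$. For $t\in J_j$,

$$\psi_t=s_{j-1}+2\eta\sum_{i=j}^{t-1}g_ia_i+\eta g_ta_t-z_ta_t.$$

For $t=j+k-1\in J_j$, set $Z_k=\mathcal P_j(z_ta_t)$ and $G_k=\mathcal P_j(g_ta_t)$. Set both to zero for the remaining $k\le\tau$. Since $\mathcal P_js_{j-1}=0$,

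$$\mathcal P_j\psi_t=-\Big(Z_k-\eta\sum_{l\le k}W_{kl}G_l\Big).$$

Apply (A1) to each of the $n$ coordinates and add the results:

$$\sum_{t\in J_j}\|\mathcal P_j\psi_t\|^2\le\sum_{t\in J_j}\Phi\big(\mathcal P_j(z_ta_t),\mathcal P_j(g_ta_t)\big).$$

All terms are nonnegative, and the weights $q^{T-t}$ vary on $J_j$ by a factor of at most $q^{1-\tau}$. We may therefore insert the weights on both sides at the cost of this factor. Now take expectations and sum over $j$.

The $\mathcal P_j$ are mutually orthogonal projections in $L^2$. On the left, this gives $\sum_{j=t-\tau+1}^t\mathbb E\|\mathcal P_j\psi_t\|^2=U_t$ for $t\ge\tau$, and we discard the terms with $t<\tau$. On the right, $\Phi(x,x')$ is a sum of two squared norms of fixed linear combinations of $x$ and $x'$. Bessel's inequality therefore gives

$$\sum_j\mathbb E\,\Phi\big(\mathcal P_j(z_ta_t),\mathcal P_j(g_ta_t)\big)\le\mathbb E\,\Phi(z_ta_t,g_ta_t)=\mathbb E\big[\|a_t\|^2\Phi_t\big].\qquad∎$$

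### A3.4 Proofs of the theorems

**Proposition A2.** *Assume (2) and $\mathbb E[c_t^2]\le\gamma^2$, where $\gamma=0$ is allowed. Let $(L,M)$ be admissible and put $q=1-\lambda/((1+2\lambda)M)$. Then*

$$N_T\le(1+\lambda)q^TN_0+(1+3\lambda)\frac{L\gamma^2}\lambda.$$

*For $\tau=1$, we have $N_T\le(1-\lambda/M)^TN_0+L\gamma^2/\lambda$.*

*Proof.* Write $\Theta=1+2\lambda$ and $\langle x_t\rangle=\sum_{t=1}^Tq^{T-t}x_t$. By Lemma A2 and Proposition A1, $M\ge\tau$ and $L\ge\eta\tau$. Bernoulli's inequality gives $q^{\tau-1}\ge1-\lambda/\Theta\ge1/(1+\lambda)$. Hence $q^{1-\tau}+\lambda\le\Theta$.

*Times $t\ge\tau$.* Lemmas A3 and A4, together with $y_t^2\le\Phi_t$, give

$$\lambda\langle N_{t-1}1_{t\ge\tau}\rangle\le q^{1-\tau}\big\langle\mathbb E[\|a_t\|^2\Phi_t]\big\rangle+\big\langle\mathbb E[(1-\|a_t\|^2+\lambda)\Phi_t]\big\rangle\le\Theta\langle\mathbb E\Phi_t\rangle.$$

*Times $t<\tau$.* By (A2), $N_{t-1}\le N_0+\eta\tau\gamma^2\le N_0+L\gamma^2$. Also $\langle1_{t<\tau}\rangle\le\tau q^{T+1-\tau}\le\Theta Mq^T$. Thus

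$$\lambda\langle N_{t-1}1_{t<\tau}\rangle\le\lambda\Theta Mq^TN_0+\lambda L\gamma^2\langle1\rangle.$$

*Summation.* Add the two bounds, insert (A3), and use $\lambda=\Theta M(1-q)$:

$$\Theta M\langle N_t-qN_{t-1}\rangle\le(\Theta+\lambda)L\gamma^2\langle1\rangle+\lambda\Theta Mq^TN_0.$$

The sum on the left telescopes to $N_T-q^TN_0$, and $\langle1\rangle\le\Theta M/\lambda$. Dividing by $\Theta M$ proves the first claim.

For $\tau=1$, condition (2) and (A3) give directly

$$\lambda N_{t-1}\le\mathbb E[y_t^2]\le L\gamma^2-M(N_t-N_{t-1}).$$

Iterating this proves the second claim. ∎

**Proof of Theorem 2.** Apply Proposition A2 with $N_0=0$ and an admissible pair $(K,M)$. This proves (5) and its refinement for $\tau=1$. By Property (i), it also proves (6) for $\beta\le1$.

Now let the stream be i.i.d. and $\beta>1$, so that $\eta>1$. Take $\tau=1$ and $\lambda=\lambda_{\min}(\bar A)$. Expanding gives

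$$4\eta z_tg_t=H^{-1}\big(\eta c_t^2-(\eta-1)c_ty_t-y_t^2\big).$$

With $\bar b=\mathbb E[ca]$, independence gives $\mathbb Es_t=(I-\beta\bar A)\mathbb Es_{t-1}+\beta\bar b$. The eigenvalues of $I-\beta\bar A$ lie in $(-1,1)$, so

$$\mathbb E[c_ty_t]=\bar b^\top\big(I-(I-\beta\bar A)^{t-1}\big)\bar A^{-1}\bar b\ge0.$$

By (A2), $N_t\le(1-\lambda/H)N_{t-1}+\eta\,\mathbb E[c^2]/H$, which yields (6).

For optimality, draw $a_t$ uniformly from the $n$ vectors $e_i\otimes e_j$, so that $\lambda=1/n$. With $c_t=1$, every coordinate of the memory tends to $1$. With independent uniform signs as targets, the second moment of every coordinate tends to $\beta^2/(1-(1-\beta)^2)=\eta$. So $N_t$ tends to $n$ in the first case and to $\eta n$ in the second. ∎

**Proof of Theorem 1.** The difference of two trajectories obeys (1) with zero targets. Apply Proposition A2 with $\gamma=0$, and let $M\downarrow H$ along the admissible pairs of Lemma A2. This proves (4) and its refinement for $\tau=1$.

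For a stationary stream, let $s_t^{(m)}$ be the trajectory started from zero at time $-m$. Theorem 2 bounds these trajectories uniformly in $L^2$. Applying (4) from time $-m$ shows that $\mathbb E\|s_t^{(m')}-s_t^{(m)}\|^2\to0$ as $m\to\infty$, uniformly in $m'\ge m$. The $L^2$ limit is adapted and solves (1). It is stationary because the construction commutes with time shifts.

Two adapted solutions that are bounded in $L^2$ coincide: apply (4) from time $-m$ and let $m\to\infty$. ∎

## A4 Bounds for the Gated Update

In this appendix $y_t=a_t^\top D_ts_{t-1}$, and $g_t=(c_t-y_t)/(1+\eta)$ as before. Thus $s_t=D_ts_{t-1}+2\eta g_ta_t$, and (A2) holds with $D_ts_{t-1}$ in place of $s_{t-1}$. Consider the window $1,\dots,\tau$. The energy removed by forgetting is

$$\Delta=\sum_{j=1}^\tau\big(\|s_{j-1}\|^2-\|D_js_{j-1}\|^2\big)\ge0.$$

**Lemma A5 (Displacement under diagonal forgetting).** *For $1\le j\le\tau$,*

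$$\|D_js_{j-1}-s_0\|\le\sqrt\Delta+2\eta\sum_{i<j}|g_i|.$$

*Proof.* Follow one coordinate $x$ through the alternating forget and write steps. Let $e$ be the energy that forgetting has removed from it so far. With $x_\pm=\max\{\pm x,0\}$, define

$$h(x,e)=\sqrt{x_+^2+e}-x_-.$$

A forget step maps $(x,e)$ to $(fx,\ e+(1-f^2)x^2)$ with $f\in[0,1]$. It leaves $h$ unchanged if $x\ge0$ and does not decrease it if $x<0$. A write changes $h$ by at most the size of the write, because $h$ is 1-Lipschitz in $x$.

Let $x_0$ be the initial value and $\omega$ the total absolute size of the writes to this coordinate. Then

$$x_0=h(x_0,0)\le h(x,e)+\omega\le x+\sqrt e+\omega.$$

The same argument applies to $-x$, so $|x-x_0|\le\sqrt e+\omega$. Take Euclidean norms over the coordinates. The energies $e$ sum to at most $\Delta$, and the vector of the $\omega$ has norm at most $2\eta\sum_{i<j}|g_i|$. ∎

**Proof of Theorem 3.** Let $c,g\in\mathbb R^\tau$ collect the values $c_j,g_j$ in the window, and let $|g|$ be the entrywise absolute value. Since $y_j=c_j-(1+\eta)g_j$, Lemma A5 gives

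$$|a_j^\top s_0|\le|c_j|+\sqrt\Delta+\big((I+\eta W)|g|\big)_j.$$

By the triangle and Cauchy–Schwarz inequalities,

$$\sum_{j=1}^\tau(a_j^\top s_0)^2\le\big(\|c\|+\sqrt{\tau\Delta}+\sqrt{4\eta H}\,\|g\|\big)^2\le\Big(\frac1{2\eta}+\tau+2H\Big)\big(2\eta\|c\|^2+\Delta+2\eta\|g\|^2\big).$$

The first factor on the right is at most $4H$, because $4\eta H\ge(1+\eta\tau)^2$. For the second factor, (A2) and $4g_j(c_j-g_j)\le2(c_j^2-g_j^2)$ give

$$\Delta+2\eta\|g\|^2\le\|s_0\|^2-\|s_\tau\|^2+2\eta\|c\|^2.$$

The argument applies to every window, so on every sample path

$$\|s_{t+\tau}\|^2\le\|s_t\|^2-\frac1{4H}\sum_{j=1}^\tau(a_{t+j}^\top s_t)^2+4\eta\sum_{j=1}^\tau c_{t+j}^2. \tag{A4}$$

*Parts 1 and 2.* Put $r=\tau\lambda/(4H)\le1/4$, so that $rB=4\eta\tau\gamma^2$. By (8) and (A4),

$$N_{t+\tau}\le(1-r)N_t+rB.$$

If $s_0=0$ and $t<\tau$, then $N_t\le\eta\tau\gamma^2\le rB$ by (A2). Induction proves part 1.

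The difference of two trajectories has zero targets. Its norm never increases, and its second moment contracts by the factor $1-r$ in each window. The steady state is then constructed as in Theorem 1.

*Part 3.* Let $Y_t=\|s_t\|^2/(2B)$. Put $\zeta=\sum_{j=1}^\tau(a_{t+j}^\top s_t)^2/(4H\|s_t\|^2)$, with $\zeta=1$ if $s_t=0$. Then $0\le\zeta\le1$ and $\mathbb E_t\zeta\ge r$, and (A4) gives $Y_{t+\tau}\le(1-\zeta)Y_t+r/2$. By convexity, $e^{(1-\zeta)Y_t}\le e^{Y_t}-\zeta(e^{Y_t}-1)$. Hence

$$\mathbb Ee^{Y_{t+\tau}}\le e^{r/2}\big((1-r)\,\mathbb Ee^{Y_t}+r\big).$$

If $\mathbb Ee^{Y_t}\le2$, the right side is at most $e^{r/2}(2-r)\le2$. For $t<\tau$, we have $Y_t\le r/2$ almost surely, which starts the induction. Markov's inequality and a union bound give the bound on the maximum. ∎

## A5 Proof of the Lower Bounds

### A5.1 Construction

Fix $z,g\in\mathbb R^\tau$ with $\ell=\|z-\eta Wg\|>0$. In this appendix they are deterministic coefficient vectors. Every $O(\cdot)$ is a deterministic bound as $\epsilon\to0$, uniform in $t$.

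Identify the plane $\Pi=\operatorname{span}\{e_1\otimes e_1,e_2\otimes e_1\}$ with $\mathbb C$. Its unit vectors are Kronecker products of a unit key and a unit value. So are the $n-2$ standard basis vectors of $\Pi^\perp$.

Let $(\xi_t)_{t\in\mathbb Z}$ be independent uniform signs. For $x\in\mathbb R^\tau$, put

$$X_t(x)=\sum_{k=1}^\tau x_k\xi_{t-k+1},\qquad\text{so that}\qquad\mathbb E[X_t(x)X_t(x')]=x^\top x'.$$

Independently of everything else, each step is *idle* with probability $(n-2)\epsilon^2\ell^2$ and *active* otherwise. An idle step presents a uniformly chosen basis vector of $\Pi^\perp$ with target zero. It leaves a memory in $\Pi$ unchanged.

Write $s_t=\rho_te^{\mathrm i\phi_t}$. Start with $\rho_0=1$ and an independent uniform angle $\phi_0$. An active step $t\ge1$ presents

$$a_t=\mathrm i\,e^{\mathrm i(\phi_{t-1}-\delta_t)},\qquad c_t=\epsilon\rho_{t-1}X_t(z+g),\qquad\text{where }\delta_t=\epsilon X_t(z-\eta g).$$

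Its read-out is $\rho_{t-1}\sin\delta_t$. Hence $s_t=m_ts_{t-1}$, where

$$m_t=1+\mathrm i\,b_te^{-\mathrm i\delta_t},\qquad b_t=\beta\big(\epsilon X_t(z+g)-\sin\delta_t\big)=2\eta\epsilon X_t(g)+O(\epsilon^3).$$

Since $|m_t|^2=1+2b_t\sin\delta_t+b_t^2$, we obtain

$$\arg m_t=2\eta\epsilon X_t(g)+O(\epsilon^3),\qquad\log|m_t|^2=4\eta\epsilon^2X_t(z)X_t(g)+O(\epsilon^4). \tag{A5}$$

Set $m_t=1$ on idle steps. Define $\rho_t=|m_t|\rho_{t-1}$ and $\phi_t=\phi_{t-1}+\arg m_t$, so the features do not depend on the radii. Let $\mathcal F_t$ be generated by $\phi_0$ and all random choices up to time $t$. Jensen's inequality and (A5) give

$$\mathbb E\prod_{j=1}^t|m_j|^2\ge\exp\Big(t\big(4\eta\epsilon^2z^\top g-O(\epsilon^4)\big)\Big). \tag{A6}$$

**Lemma A6 (Excitation).** *There is a constant $C$ such that, for all small $\epsilon$, this stream satisfies (2) with $\lambda=\epsilon^2\ell^2(1-C\epsilon^2)$.*

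*Proof.* The matrix $\mathbb E_{t-\tau}[a_ta_t^\top]$ is block diagonal with respect to $\Pi\oplus\Pi^\perp$. On $\Pi^\perp$ it equals $\epsilon^2\ell^2I$.

For the block on $\Pi$, condition on steps $t-\tau+1,\dots,t$ all being active. This event has probability $1-O(\epsilon^2)$ and is independent of $\mathcal F_{t-\tau}$ and the signs. Expand $\phi_{t-1}-\phi_{t-\tau}-\delta_t$ using (A5). For $1\le k\le\tau$, the first-order coefficient of $\xi_{t-k+1}$ is

$$2\eta\epsilon(g_1+\dots+g_{k-1})-\epsilon(z_k-\eta g_k)=-\epsilon(z-\eta Wg)_k.$$

All other signs that occur are $\mathcal F_{t-\tau}$-measurable. With $X=X_t(z-\eta Wg)$, there is therefore an $\mathcal F_{t-\tau}$-measurable angle $\omega$ such that

$$a_t=\mathrm i\,e^{\mathrm i(\omega-\epsilon X)}+O(\epsilon^3).$$

The variable $X$ is symmetric and independent of $\mathcal F_{t-\tau}$. So the conditional second moment of the main term has eigenvalues $\mathbb E\cos^2(\epsilon X)$ and $\mathbb E\sin^2(\epsilon X)=\epsilon^2\ell^2+O(\epsilon^4)$. By the triangle inequality, for every unit $x\in\Pi$, the conditional $L^2$ norm of $a_t^\top x$ is at least $\epsilon\ell-O(\epsilon^3)$. Square this and multiply by the probability of the event. ∎

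Every sufficiently small $\lambda$ arises in this way from some $\epsilon$, and $\epsilon\to0$ as $\lambda\to0$.

### A5.2 Proof of Theorem 4

**Part 2.** Choose a unit vector $g$ with $\|(I+\eta W)g\|^2=4\eta H$, and set $z=-g$. All targets vanish, so $s_t'=0$ is a second trajectory. Since $\ell^2=4\eta H$ and $z^\top g=-1$, Lemma A6 and (A6) give

$$\mathbb E\|s_t-s_t'\|^2\ge\exp\Big(-\frac{\lambda t}{H}\big(1+O(\epsilon^2)\big)\Big).$$

For small $\epsilon$, this is at least $e^{-\lambda t/H'}$ for all $t$.

**Part 1.** Choose $z,g$ with $z^\top g>0$ and $\ell^2/\|z+g\|^2>K'$. Such a pair exists: replace a maximizer $(z,g)$ of (3) by $(z+\sigma g,\,g+\sigma z)$ with small $\sigma>0$.

*Starting from zero.* Prepend a step at time $0$, with $s_{-1}=0$ and $\mathcal F_{-1}$ trivial. It is idle with the same probability as the other steps, in which case we set $\rho_0=0$. Otherwise it presents $a_0=e^{\mathrm i\phi_0}$ and $c_0=1/\beta$, which gives $\rho_0=1$.

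Once time is shifted by one, the only new instance of (2) is $\mathbb E[a_{\tau-1}a_{\tau-1}^\top]\succeq\lambda I$. It holds for small $\epsilon$. The block on $\Pi^\perp$ is as before, and the block on $\Pi$ is $(\tfrac12-O(\epsilon^2))I$ because $\phi_0$ is uniform.

*Size of the targets.* For $t\ge1$, let $t'=\max\{t-\tau,0\}$. By (A5), $\rho_{t-1}\le(1+O(\epsilon^2))\rho_{t'}$. Moreover, $\rho_{t'}$ is independent of $X_t(z+g)$. Hence, for a constant $C'$,

$$\mathbb E[c_t^2]\le(1+C'\epsilon^2)\,\epsilon^2\|z+g\|^2N_{t'}.$$

*Choice of $T$.* For small $\epsilon$, (A6) and $z^\top g>0$ give $N_t\to\infty$. Choose $T$ with $N_T=\max_{t\le T}N_t$, so large that

$$\gamma^2:=(1+C'\epsilon^2)\,\epsilon^2\|z+g\|^2N_T\ge\beta^{-2}.$$

Replace all targets after time $T$ by zero and keep the features. Then (2) still holds, $\mathbb E[c_t^2]\le\gamma^2$ for all $t$, and

$$\frac{\lambda N_T}{\gamma^2}=\frac{1-C\epsilon^2}{1+C'\epsilon^2}\cdot\frac{\|z-\eta Wg\|^2}{\|z+g\|^2}>K'$$

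for all sufficiently small $\epsilon$. ∎
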